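# The number of covariates retained by iterative score test screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative score test screening runs a projected subgradient method on an $\ell_1$-ball of radius $R$ and retains the support of the last iterate. Because the method converges to a lasso fit, one might expect this list to be short. We study its length in uncensored linear quantile regression with independent Gaussian covariates and a fixed sparse coefficient vector. We assume that $R$ exceeds the true $\ell_1$-norm by at least a constant, that $p$ is superpolynomial in $n$, and that $R^2\log p=o(n)$. Suppose the method is run long enough with vanishing, nonsummable step sizes, and weight each iteration by its step size. The geometric mean of the list size is then polynomial in $n$ if $R(\log p)^{3/2}/\sqrt n=O(\log n)$. If this quantity is of larger order than $\log n$, the logarithm of the geometric mean is asymptotic to an explicit multiple of it, and almost all iterates have superpolynomial support. For fixed $R$ the transition occurs at $\log p\asymp n^{1/3}(\log n)^{2/3}$. Suitable constant step sizes give both sure screening and polynomial list size.

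Keywords: Active set identification; False positives; Projected subgradient method; Quantile regression; Variable screening

## 1 Introduction

A screening procedure should keep every important covariate and few others (Fan and Lv, 2008). Zhao and Li (2014) gave conditions under which marginal score test screening does both, with a list whose size is polynomial in $n$ even if $p$ grows exponentially. They also proposed an iterative version, which alternates a score step with a projection onto an $\ell_1$-ball. They recommended a generous radius, step sizes proportional to $1/k$, and ideally as many iterations as possible. They suggested that the connection with the lasso might lead to a theory for this procedure, including for nonsmooth estimating equations.

Several lines of work bear on this suggestion. For smooth losses, projected gradient iterates reach statistical precision quickly (Agarwal et al., 2012), and under nondegeneracy conditions they identify the support of their limit in finitely many steps (Hare and Lewis, 2004; Liang et al., 2017). For nonsmooth losses, Belloni and Chernozhukov (2011) and Degraux et al. (2016) studied the support of exact minimizers. Most recently, Chen et al. (2026) proved support recovery for proximal subgradient descent and iterative hard thresholding, working at a sparsity level proportional to the true one. On the negative side, stochastic gradient iterates can fail to identify the active set (Lee and Wright, 2012; Poon et al., 2018; Duchi and Ruan, 2021).

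However, these results do not say how many covariates the procedure of Zhao and Li (2014) retains, and there is evidence that the number is large. In their quantile regression simulations the median list contained more than 800 covariates at $n=200$, although the lasso always has a solution with at most $n$ nonzero coefficients.

In this paper we study the question for quantile regression with independent Gaussian covariates, and obtain three results under the assumptions of Section 2. First, the procedure has the sure screening property. Second, and this is the main result, we find the dimension at which its typical list size stops being polynomial in $n$, along with the leading constant of the average log size beyond that dimension. We are not aware of an earlier asymptotic formula for the support size of subgradient iterates. These results are in Section 3. Third, in Section 4 we relate the list size to the step size. We conclude with a discussion in Section 5 and give all proofs in Appendix A.

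## 2 Iterative score test screening

### 2.1 Method

Let $Y_i=X_i^T\beta_0+\epsilon_i$ for $i=1,\ldots,n$. Write $\mathbf X$ for the $n\times p$ design matrix and $\mathcal M=\{j:\beta_{0j}\ne0\}$. Fix $\tau\in(0,1)$ and define

$$
\rho(x)=x\{\tau-I(x\le0)\},\qquad F(\beta)=\sum_i\rho(Y_i-X_i^T\beta),\qquad v_i(\beta)=\tau-I(Y_i\le X_i^T\beta).
$$

The estimating function $U(\beta)=-n^{-1}\mathbf X^Tv(\beta)$ is a subgradient of $F/n$. Up to sign, it is the function in Example 2 of Zhao and Li (2014) when there is no censoring and the intercept is known.

Given step sizes $\alpha_k>0$, the procedure is

$$
\beta^{(0)}=0,\qquad \beta^{(k)}=\Pi_R\{\beta^{(k-1)}-\alpha_kU(\beta^{(k-1)})\},
$$

where $\Pi_R$ is Euclidean projection onto the $\ell_1$-ball of radius $R$. If stopped at step $k$, it retains $\hat{\mathcal M}_k=\{j:\beta_j^{(k)}\neq0\}$. Let $N_k=|\hat{\mathcal M}_k|$.

### 2.2 Assumptions

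Both $p$ and $R$ may depend on $n$.

**Assumption 1** *The $X_i$ are independent $N(0,I_p)$ vectors. The $\epsilon_i$ are independent and identically distributed, are independent of the $X_i$, and have $\tau$th quantile 0. Their density $f$ is fixed, bounded, and continuous and positive at 0.*

**Assumption 2** *The number and values of the nonzero entries of $\beta_0$ are fixed, and $\Delta=R-\|\beta_0\|_1$ is bounded below by a positive constant.*

**Assumption 3** *$\log p/\log n\to\infty$ and $R^2\log p/n\to0$.*

The first part of Assumption 3 excludes polynomial $p$, for which every list has polynomial size. The second is the usual range in which $\ell_1$-constrained estimation is risk consistent (Greenshtein, 2006).

In this model marginal score screening with a small fixed threshold returns exactly $\mathcal M$ with probability tending to one. Any false positives below are therefore created by the iteration.

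## 3 Size of the retained set

### 3.1 Results

We first record that the important covariates are retained. The argument is routine.

**Theorem 1** *Under Assumptions 1–3, for every $\varepsilon>0$ there is a constant $\alpha_*>0$ such that the following holds with probability tending to one. Whenever $\alpha_k\le\alpha_*$ for $K_0<k\le K$ and $\sum_{K_0<k\le K}\alpha_k\ge n$, we have $\|\beta^{(K)}-\beta_0\|_2\le\varepsilon$. In particular, $\mathcal M\subseteq\hat{\mathcal M}_K$ if $\varepsilon<\min_{j\in\mathcal M}|\beta_{0j}|$.*

The list size can change at every step, so we describe it by its averages over iterations. For a sequence $x_k$ and a set $A$ of iterations, let

$$
\mathrm{Av}(x_k)=\frac{\sum_{k=1}^K\alpha_kx_k}{\sum_{k=1}^K\alpha_k},\qquad \mathrm{Fr}(A)=\mathrm{Av}\{I(k\in A)\}.
$$

The next condition says that the method has been run to convergence.

**Condition 1** *$\sum_{k\le K}\alpha_k\ge n$ and $\mathrm{Av}(\alpha_k)\le(np)^{-1}$.*

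If $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, then Condition 1 holds for all sufficiently large $K$. This includes every rule $\alpha_k=\gamma/k$, where $\gamma$ may depend on the data. Define

$$
\omega=\frac{\sqrt2\,f(0)\,(R-\|\beta_0\|_1)}{6\{\tau(1-\tau)\}^{3/2}}\cdot\frac{(\log p)^{3/2}}{\sqrt n}.
$$

**Theorem 2** *Under Assumptions 1–3, with probability tending to one the following statements hold uniformly over all step sizes and all $K$ satisfying Condition 1.*

*(a) If $\omega=O(\log n)$, then $\mathrm{Av}\{\log(1+N_k)\}=O(\log n)$.*

*(b) If $\omega/\log n\to\infty$, then*

$$
\mathrm{Av}\{\log(1+N_k)\}=\{1+o(1)\}\,\omega,
$$

*and for every fixed $\theta\in(0,1)$,*

$$
\mathrm{Fr}(N_k\le e^{\theta\omega})\le\min\{2\theta,(1+2\theta)/3\}+o(1).
$$

In case (b), letting $\theta$ decrease to zero shows that $\mathrm{Fr}(N_k\le n^A)\to0$ for every fixed $A$. Thus the polynomial bound for marginal screening in Theorem 2 of Zhao and Li (2014) does not extend to the iterative procedure run to convergence, whichever vanishing, nonsummable step sizes are used.

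The formula has the following informal explanation. A lasso fit interpolates some observations, and its optimality conditions give them fractional scores in $(\tau-1,\tau)$. The algorithm can only use the two endpoints, so it produces these fractions as time averages. The soft threshold of the projection is calibrated, on average, to the averaged score vector. The individual score vectors are longer than their average, so at each step more null covariates cross the threshold. Fractional scores are approximately uniform, which gives the factor $\int_0^1x(1-x)\,dx=1/6$.

### 3.2 Examples

First let $R$ be fixed. Case (a) is then $\log p=O\{n^{1/3}(\log n)^{2/3}\}$, and case (b) applies when $\log p$ is of larger order. For median regression with standard normal errors and $\log p=\sqrt n$, the geometric mean of $1+N_k$ is

$$
\exp\left[\left\{\frac{4\Delta}{3\sqrt\pi}+o(1)\right\}n^{1/4}\right].
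$$

Next let $p$ be any sequence with $\log n\ll\log p\ll n$, and take $\Delta=1+\sqrt{n\log n}/\log p$. Assumptions 2 and 3 hold and $\omega/\log n\to\infty$. In every such dimension, therefore, some radius gives a consistent estimate together with superpolynomial lists.

## 4 Effect of the step size

Condition 1 can require a very large number of iterations. The next result does not assume it.

**Theorem 3** *Under Assumptions 1–3, there are constants $C_1,C_2>0$ such that the following statements hold with probability tending to one.*

*(a) For all step sizes and all $k$, $N_k\le n^{C_1}(1+1/\alpha_k)$.*

*(b) Suppose $\omega/\log n\to\infty$. For every constant step size $\alpha$ and every $K\ge n/\alpha$,*

$$
\frac1K\sum_{k=1}^KN_k\ge\min\left[\frac1{n\alpha},\ e^{\{1-o(1)\}\omega}\right].
$$

*(c) For the rule $\alpha_k=R\sqrt6/\{k\pi\|U(0)\|_2\}$ of Zhao and Li (2014) and every $K\ge1$,*

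$$
\max(N_{K-1},N_K)\ge C_2\,\frac{\sqrt{p/n}}{1+\log K}.
$$

In the setting of part (b), as $\alpha\le1$ decreases the average list size equals $1/\alpha$ up to factors polynomial in $n$, at least until it reaches $e^{\{1-o(1)\}\omega}$. Part (c) shows that the originally proposed rule gives long lists well before it converges.

There is also a positive consequence. For fixed $A>0$, take a constant step $\alpha\in[n^{-A},\alpha_*]$ and $K\ge n/\alpha$. Theorem 1 and part (a) then give sure screening with a list of polynomial size.

## 5 Discussion

Under Assumptions 1–3, iterative score test screening estimates $\beta_0$ consistently, but its support can be far larger than that of a lasso solution. Convergence theory for the iterates therefore cannot by itself control false positives. Two remedies are available in this model. One is to keep the step size from becoming too small, as in Section 4. The other is to retain only the $n$ largest coordinates in absolute value, which preserves sure screening by Theorem 1.

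Our results have limitations. Theorem 2 concerns weighted averages over iterations, and we do not know whether $\log N_k/\omega$ is close to one at most individual steps. We have not treated censoring or correlated covariates. In particular, the theorems identify a mechanism that can produce lists longer than $n$, but they do not give a numerical prediction for the simulations of Zhao and Li (2014).

## A Theoretical properties of iterative screening

Write $L=\log p$, $\sigma^2=\tau(1-\tau)$ and $\mathcal C=[\tau-1,\tau]^n$. Let $x_j$ be the $j$th column of $\mathbf X$ and let $\|\cdot\|$ be the Euclidean norm. Throughout, $n$ is large, and constants $C$ do not depend on $n$, $K$ or the step sizes. The assumptions give $L=o(n)$ and $R\asymp\Delta$. We often use $\rho(x)=\max_{\tau-1\le v\le\tau}vx$.

The proof of Theorem 2 draws on three classical ideas. A Gaussian polytope contains a large Euclidean ball (Gluskin, 1989). Averaged subgradients recover dual solutions (Shor, 1985; Larsson et al., 1998). Finally, our decomposition into runs above a level is a simple form of the stopping time argument of John and Nirenberg (1961).

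### A.1 Proof of Theorem 1

Let $J(x)=\mathrm E\{\rho(\epsilon-xW)-\rho(\epsilon)\}$, where $W\sim N(0,1)$ is independent of $\epsilon$. This function is convex and vanishes at 0. It is positive for $x>0$ because the $\tau$th quantile is unique, so it increases on $[0,\infty)$.

Symmetrization and the contraction inequality for Lipschitz functions (Ledoux and Talagrand, 1991, Theorem 4.12) give a random $\delta=O_P(R\sqrt{L/n})=o_P(1)$ such that, for all $\|h\|_1\le2R$,

$$
\left|n^{-1}\{F(\beta_0+h)-F(\beta_0)\}-J(\|h\|)\right|\le\delta,\qquad n^{-1}\|\mathbf Xh\|_1\le\|h\|+\delta. \tag{1}
$$

For the rest of the appendix put

$$
a_k=\alpha_k/n,\qquad v_k=v(\beta^{(k-1)}),\qquad g_k=\mathbf X^Tv_k,\qquad d_k=\beta^{(k)}-\beta^{(k-1)}.
$$

Let $t_k=\|\beta^{(k)}-\beta_0\|$. The variational inequality for the projection gives

$$
t_k^2\le t_{k-1}^2+2a_kg_k^T(\beta^{(k-1)}-\beta_0)+2a_kg_k^Td_k-\|d_k\|^2.
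$$

Here $g_k^T(\beta^{(k-1)}-\beta_0)\le F(\beta_0)-F(\beta^{(k-1)})$ and $g_k^Td_k\le\|\mathbf Xd_k\|_1$. By (1),

$$
t_k^2\le t_{k-1}^2-2\alpha_kJ(t_{k-1})+\alpha_k(\alpha_k+4\delta).
$$

Set $\kappa=J(\varepsilon/2)$ and $\alpha_*=\min\{\kappa/2,\varepsilon^2/(2\kappa)\}$, and work on the event $\delta\le\kappa/8$. For $K_0<k\le K$, if $t_{k-1}\ge\varepsilon/2$ then $t_k^2\le t_{k-1}^2-\kappa\alpha_k$. Otherwise $t_k\le\varepsilon$. Since $t_{K_0}^2\le4R^2<\kappa n$, the second case occurs at some step, and from then on $t_k\le\varepsilon$. □

### A.2 Two probabilistic lemmas

For $v\in\mathbb R^n$ and $\lambda\ge0$ define

$$
H(v,\lambda)=\sum_{j=1}^p(|x_j^Tv|-\lambda)_+,\qquad \Psi(v,\lambda)=\left(L-\frac{\lambda^2}{2\|v\|^2}\right)_+\quad(v\neq0).
$$

**Lemma 1** *With probability tending to one:*

*(i) $\|\mathbf X^Tv\|_\infty\le2n$ whenever $\|v\|\le\sqrt n$;*

*(ii) $n^{-3}e^{\Psi(v,\lambda)}\le1+H(v,\lambda)\le n^4e^{\Psi(v,\lambda)}$ whenever $1\le\|v\|\le\sqrt n$ and $\lambda\ge0$;*

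*(iii) $\|\mathbf X^Tv\|_\infty\ge\sqrt{2L}\,(1-4L^{-1}\log n)\|v\|$ for all $v$;*

*(iv) for all $v\ne0$, at least $p/4$ indices satisfy $|x_j^Tv|>\|v\|/2$.*

*Proof.* Part (i) follows from $\mathrm P(\max_j\|x_j\|>2\sqrt n)\le pe^{-n/2}$.

For the rest we use the Vapnik–Chervonenkis relative deviation inequalities (see Boucheron et al., 2005, Section 5.1). Let $P_p$ be the empirical measure of $p$ independent draws from $P$. For a class of sets with shatter coefficient $\mathbb S$, let $\chi=\log\mathbb S(2p)+\log(4n)$. With probability at least $1-2/n$, every set $A$ in the class satisfies

$$
P(A)-P_p(A)\le2\sqrt{P(A)\chi/p},\qquad P_p(A)-P(A)\le2\sqrt{P_p(A)\chi/p}.
$$

Apply this to the columns $x_j$ and to unions of two halfspaces in $\mathbb R^n$, for which $\chi=O(nL)=o(n^2)$. With $Q(x)=\mathrm P(|W|>x)$, for all $v\neq0$ and $x\ge0$ we obtain

$$
pQ(x)/2-n^2\le\#\{j:|x_j^Tv|>x\|v\|\}\le2pQ(x)+n^2. \tag{2}
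$$

Taking $x=1/2$ gives (iv).

Recall that $e^{-x^2/2}/\{2(1+x)\}\le Q(x)\le e^{-x^2/2}$, and set $x=\lambda/\|v\|$. By (i) and (2), $H\le2n(2e^\Psi+n^2)$, which gives the upper bound in (ii).

The lower bound is trivial if $\Psi=0$. Otherwise $x\le\sqrt n$, so $pQ(x+n^{-1/2})\ge2e^\Psi/n$. Then (2) gives $H\ge n^{-1/2}(e^\Psi/n-n^2)$, which implies the lower bound.

Finally, for a unit vector $v$ and $\lambda^2=2L-8\log n$, part (ii) gives $H(v,\lambda)>0$. This proves (iii). □

We next construct a reference score vector. Let $(b^*,z^*)$ solve the problem in which the null covariates are replaced by a Euclidean ball:

$$
\min_{b,z}\sum_i\rho(Y_i-X_{i\mathcal M}^Tb-z_i)\quad\text{subject to}\quad\|b\|_1+\|z\|/\sqrt{2L}\le R.
$$

Write $r=Y-\mathbf X_{\mathcal M}b^*$ and $\tilde r=r-z^*$. The optimality conditions provide $v^*\in\mathcal C$ and $\ell\ge0$ with

$$
v_i^*\in\partial\rho(\tilde r_i),\qquad \mathbf X_{\mathcal M}^Tv^*\in\ell\,\partial\|b^*\|_1,\qquad \sqrt{2L}\,v^*\in\ell\,\partial\|z^*\|, \tag{3}
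$$

and the constraint is active if $\ell>0$. We choose these quantities as measurable functions of $(\epsilon,\mathbf X_{\mathcal M})$. Define

$$
\nu=\|v^*\|^2,\qquad G=\{i:\tau-1<v_i^*<\tau\},\qquad m=|G|.
$$

**Lemma 2** *With probability tending to one, $z^*=cv^*$ for some $c>0$, and*

$$
\ell=\sqrt{2L\nu},\qquad R-\|b^*\|_1=c\nu/\ell,\qquad \|\mathbf X^Tv^*\|_\infty\le\ell,\qquad \#\{i:|\tilde r_i|\le c\}\le4m. \tag{4}
$$

*Moreover, with $\sim$ meaning that the ratio tends to one in probability,*

$$
\nu\sim n\sigma^2,\qquad c\sim\frac{\Delta\sqrt{2L}}{\sigma\sqrt n},\qquad m\sim ncf(0),\qquad \frac{Lm}{6\nu}\sim\omega, \tag{5}
$$

$$
\sum_i(\tau-v_i^*)(v_i^*+1-\tau)\sim\frac m6,\qquad \sum_i\min(\tau-v_i^*,\,v_i^*+1-\tau)^2\sim\frac m{12}. \tag{6}
$$

*Proof.* The pair $(\beta_{0\mathcal M},0)$ is feasible, $\rho$ is 1-Lipschitz, and $\|z^*\|_1\le R\sqrt{2nL}=o(n)$. Hence (1) gives $b^*\to\beta_{0\mathcal M}$ in probability, and so $\|\tilde r-\epsilon\|_1=o_P(n)$. All but $o_P(n)$ of the $\tilde r_i$ therefore have the same strict sign as $\epsilon_i$. It follows that $\nu\sim n\sigma^2$.

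In particular $v^*\ne0$, so $\ell>0$ and the constraint is active. Since $R-\|b^*\|_1\sim\Delta$, we have $z^*\ne0$. The last relation in (3) now gives $z^*=cv^*$, the first two identities in (4), and the asymptotic value of $c$. Note that $c\to0$ and $c\sqrt n\to\infty$.

For $j\in\mathcal M$, (3) gives $|x_j^Tv^*|\le\ell$. The other columns are independent of $v^*$, so the probability that any of them violates this bound is at most $pQ(\sqrt{2L})\le(\pi L)^{-1/2}\to0$.

The first relation in (3) says that $v_i^*$ is the projection of $r_i/c$ onto $[\tau-1,\tau]$. The empirical distribution function of $Y_i-X_{i\mathcal M}^Tb$ is within $O_P(n^{-1/2})$ of its expectation uniformly in $b$ and its argument, because halfspaces in fixed dimension form a Vapnik–Chervonenkis class. The corresponding density at $x$ is $\mathrm Ef\{x+X_{i\mathcal M}^T(b-\beta_{0\mathcal M})\}$, which tends to $f(0)$ as $(x,b)\to(0,\beta_{0\mathcal M})$.

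Integration by parts therefore gives, for each fixed $h$ of bounded variation and bounded support,

$$
\sum_ih(r_i/c)=ncf(0)\left\{\int h+o_P(1)\right\}.
$$

Apply this to the indicators of $(\tau-1,\tau)$ and $[\tau-2,\tau+1]$, and to the two functions in (6) extended by zero outside $[\tau-1,\tau]$. Their integrals are $1$, $3$, $1/6$ and $1/12$. This proves the remaining claims. □

From now on we work on an event of probability tending to one on which Lemmas 1 and 2 hold with deterministic $o(1)$ errors. The event does not involve the step sizes, and all remaining arguments are deterministic.

### A.3 List size and the soft threshold

Projection onto the $\ell_1$-ball is soft thresholding. Write the threshold at step $k$ as $a_k\lambda_k$, with $\lambda_k\ge0$. Then

$$
d_k=a_k(g_k-\lambda_ks_k),\qquad s_k\in\partial\|\beta^{(k)}\|_1, \tag{7}
$$

and $\lambda_k>0$ implies $\|\beta^{(k)}\|_1=R$. Also $\lambda_k\le\|g_k\|_\infty\le2n$, since a larger threshold would give $\|\beta^{(k)}\|_1<R$. Thus $\|d_k\|_\infty\le4na_k$.

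For an interval $I=\{k_0+1,\ldots,k_1\}$, let $a_I=\sum_{k\in I}a_k$. Let $\bar v_I$ and $\bar\lambda_I$ be the averages of $v_k$ and $\lambda_k$ over $I$ with weights $a_k/a_I$.

**Lemma 3** *(i) $H(\bar v_I,\bar\lambda_I)\le2R/a_I$.*

*(ii) If $k\in\{k_0,k_1\}$ and $\|\beta^{(k)}\|_1=R$, then $H(\bar v_I,\bar\lambda_I)\le8nN_k$.*

*(iii) For every $k\ge1$, $\log(1+N_k)\le\Psi(v_k,\lambda_k)+C\log n$. If $\lambda_k>0$, then also $\log(1+N_k)\ge\Psi(v_k,\lambda_k)-C\log n$.*

*Proof.* Let $d=\beta^{(k_1)}-\beta^{(k_0)}$. Summing (7) gives

$$
a_I(|x_j^T\bar v_I|-\bar\lambda_I)_+\le|d_j|\le4na_I.
$$

Hence $H(\bar v_I,\bar\lambda_I)\le\|d\|_1/a_I$, which proves (i).

In (ii), the other endpoint has $\ell_1$-norm at most $\|\beta^{(k)}\|_1$. Therefore $\sum_{j\notin\hat{\mathcal M}_k}|d_j|\le\sum_{j\in\hat{\mathcal M}_k}|d_j|$, and $\|d\|_1\le8na_IN_k$.

The lower bound in (iii) follows from (ii) with $I=\{k\}$ and Lemma 1(ii). For the upper bound, note that $\|v_k\|\ge\min(\tau,1-\tau)\sqrt n$. If $\lambda_k\le1$, then $\Psi(v_k,\lambda_k)\ge L-1$ and the bound follows from $N_k\le p$.

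If $\lambda_k>1$, every $j\in\hat{\mathcal M}_k$ satisfies

$$
|\beta_j^{(k)}|\le|\beta_j^{(k-1)}|+a_k(|g_{kj}|-\lambda_k).
$$

Summing and using $\|\beta^{(k)}\|_1=R$ gives $\sum_{j\in\hat{\mathcal M}_k}(|g_{kj}|-\lambda_k)\ge0$. Thus $N_k\le H(v_k,\lambda_k-1)$. The function $\Psi(v_k,\cdot)$ is Lipschitz with constant $\sqrt{2L}/\|v_k\|\le1$, so Lemma 1(ii) completes the proof. □

### A.4 Proof of Theorem 2

We use only the following two properties of the iteration:

$$
\sum_{k\le K}\alpha_k\ge n,\qquad \mathrm{Av}(g_k^Td_k)\le16. \tag{8}
$$

Condition 1 implies (8), because the bounds on $\|g_k\|_\infty$ and $\|d_k\|_\infty$ give

$$
g_k^Td_k\le8n\alpha_k\min(p,\,N_{k-1}+N_k). \tag{9}
$$

Let $\eta$ denote a nonnegative deterministic error that is $O(\log n)$ in case (a) and $o(\omega)$ in case (b). Its value may change between lines. By (5), $Lm/n\asymp\omega$ and $m/n\asymp\omega/L\to0$.

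**Step 1: the averaged score vector is close to $v^*$.** Put $\bar v=\mathrm{Av}(v_k)$, $\bar\lambda=\mathrm{Av}(\lambda_k)$ and $\lambda'=\bar\lambda+R$. Summing (7) and using $\sum_ka_k\ge1$ gives $\|\mathbf X^T\bar v\|_\infty\le\lambda'$.

Now take the inner product of (7) with $\beta^{(k)}$ and sum over $k$. We have

$$
\sum_kd_k^T\beta^{(k)}\ge\tfrac12\|\beta^{(K)}\|^2\ge0,\qquad \lambda_ks_k^T\beta^{(k)}=\lambda_kR,\qquad g_k^T\beta^{(k-1)}=v_k^TY-F(\beta^{(k-1)}).
$$

Writing $F^*$ for the minimum of $F$ on the ball, we obtain

$$
R\lambda'\le\bar v^TY-F^*+16+R^2.
$$

On the right, $\bar v^TY\le\bar v^Tr+\|b^*\|_1\lambda'$. By (3) and (4),

$$
F^*\ge v^{*T}Y-R\ell=v^{*T}r-c\nu.
$$

Also $r=cv^*+\tilde r$, and (3) gives $(\bar v-v^*)^T\tilde r=-S$, where $S=\sum_i|\tilde r_i|\,|\bar v_i-v_i^*|$. Substituting these relations and dividing by $c$ yields

$$
\nu\lambda'/\ell\le\bar v^Tv^*-S/c+n/L. \tag{10}
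$$

Here we used $(16+R^2)/c=O(R\sqrt{n/L})=o(n/L)$.

Lemma 1(iii) gives $\nu\lambda'/\ell\ge\sqrt\nu\,\|\bar v\|-4nL^{-1}\log n$. Hence

$$
(\sqrt\nu\,\|\bar v\|-\bar v^Tv^*)+S/c\le B,\qquad B=5nL^{-1}\log n=o(n).
$$

Both terms on the left are nonnegative. Let $D=\|\bar v-v^*\|_1$. Separating the at most $4m$ indices with $|\tilde r_i|\le c$ gives

$$
D\le\min(4m,\,2\sqrt m\,\|\bar v-v^*\|)+B.
$$

Since $\big|\|\bar v\|^2-\nu\big|\le2D$, the bound $D\le4m+B$ implies

$$
\|\bar v-v^*\|^2=2(\sqrt\nu\,\|\bar v\|-\bar v^Tv^*)+(\|\bar v\|-\sqrt\nu)^2\le2B+4D^2/\nu\le C(B+m^2/n).
$$

The other bound on $D$ then gives

$$
LD/n\le C\left(\sqrt{\omega\log n}+\omega\sqrt{m/n}+\log n\right)\le\eta. \tag{11}
$$

Each coordinate of $v_k$ is $\tau$ or $\tau-1$, so $v_{ki}^2=\sigma^2+(2\tau-1)v_{ki}$. Consequently

$$
\mathrm{Av}\{(v_{ki}-v_i^*)^2\}=(\tau-v_i^*)(v_i^*+1-\tau)+(2\tau-1-2v_i^*)(\bar v_i-v_i^*),
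$$

where $|2\tau-1-2v_i^*|\le1$. By (5), (6) and (11),

$$
\left|\frac L\nu\mathrm{Av}(\|v_k-v^*\|^2)-\omega\right|\le\eta,\qquad \frac L\nu\|v_k-v^*\|^2\ge\left\{\frac12-o(1)\right\}\omega\quad\text{for every }k. \tag{12}
$$

**Step 2: a surrogate for $\Psi$ that can be averaged.** Define

$$
q(v)=\|v\|^2/\nu,\qquad \phi(v,\lambda)=L\{1+q(v)-2\lambda/\ell\},\qquad e(v)=L\{q(v)-1\}^2,
$$

and let $\phi_k=\phi(v_k,\lambda_k)$. Since $\bar\lambda\le\lambda'$, (10) and (12) give

$$
\mathrm{Av}(\phi_k)\ge\frac L\nu\mathrm{Av}(\|v_k-v^*\|^2)-\frac{2n}\nu\ge\omega-\eta. \tag{13}
$$

With $x=\lambda/\ell$ we have $\Psi=L(1-x^2/q)_+$. The inequality $x^2/q\ge2x-q$ shows that

$$
\Psi\le\phi_+. \tag{14}
$$

Conversely, if $\Psi\le u\le L$, then $x\ge\{q(1-u/L)\}^{1/2}$, so

$$
\phi\le u+L\left(\sqrt q-\sqrt{1-u/L}\right)^2\le u+2u^2/L+2e(v). \tag{15}
$$

If $\|v\|<1$, the last bound in (15) holds for every $u\ge0$, because then $\phi\le L(1+q)\le2e(v)$. Note also that $\phi_k<L$ forces $\lambda_k>0$.

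To control $e(v)$, let $Z(v)=\sum_{i\notin G}|v_i-v_i^*|$. For $i\notin G$, the value $v_i^*$ is an endpoint of $[\tau-1,\tau]$, so $Z$ is affine on $\mathcal C$. For $v\in\mathcal C$ we have $\big|\|v\|^2-\nu\big|\le2\{m+Z(v)\}$ and $Z(v)\le n$. Together with (11), this gives

$$
e(v)\le\eta+CLZ(v)/n,\qquad \frac Ln\mathrm{Av}\{Z(v_k)\}=\frac LnZ(\bar v)\le\eta. \tag{16}
$$

**Step 3: runs above a level.** Let $u_1=\omega^{3/4}L^{1/4}$, so that $\omega/u_1\to0$, $u_1/L\to0$ and $u_1^2/L=o(\omega)$. Fix $u\in[0,u_1]$ and partition $\{k\le K:\phi_k>u\}$ into maximal intervals $I$.

Let $w_I=\mathrm{Fr}(I)$, and let $V_I$ be the weighted average of $\|v_k-\bar v_I\|^2$ over $I$. The weighted average of $\phi_k$ over $I$ is exactly

$$
\phi(\bar v_I,\bar\lambda_I)+LV_I/\nu.
$$

Consider a run $I=\{k_0+1,\ldots,k_1\}$. There are three cases.

- If $k_0\ge1$, then $\phi_{k_0}\le u<L$, so $\|\beta^{(k_0)}\|_1=R$. Lemma 3(ii), Lemma 3(iii) and (14) give $\log\{1+H(\bar v_I,\bar\lambda_I)\}\le u+C\log n$.
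- If $k_0=0$ and $a_I\ge1/n$, the same bound follows from Lemma 3(i).
- If $k_0=0$ and $a_I<1/n$, then $w_I<1/n$. Since $\phi_k\le CL$, this run contributes $o(1)$ to $\mathrm{Av}\{(\phi_k-u)_+\}$.

In the first two cases, Lemma 1(ii) and (15), or the remark after (15) when $\|\bar v_I\|<1$, give

$$
\phi(\bar v_I,\bar\lambda_I)\le u+\eta+2e(\bar v_I).
$$

Because $Z$ is affine and nonnegative, $\sum_Iw_IZ(\bar v_I)\le Z(\bar v)$. Summing over the runs and using (16), we obtain

$$
\mathrm{Av}\{(\phi_k-u)_+\}\le\frac L\nu\sum_Iw_IV_I+\eta.
$$

We bound $V_I$ in two ways. First, it is at most the weighted average of $\|v_k-v^*\|^2$ over $I$. Subtracting the contribution of the iterations outside the runs, by means of (12), gives

$$
\mathrm{Av}\{(\phi_k-u)_+\}\le\omega-\tfrac12\omega\,\mathrm{Fr}(\phi_k\le u)+\eta. \tag{17}
$$

Second, a coordinate in $G$ contributes at most $1/4$ to $V_I$, and a coordinate $i\notin G$ contributes at most $|\bar v_{Ii}-v_i^*|$. Thus $V_I\le m/4+Z(\bar v_I)$, and (5) and (16) give

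$$
\mathrm{Av}\{(\phi_k-u)_+\}\le\tfrac32\omega\,\mathrm{Fr}(\phi_k>u)+\eta. \tag{18}
$$

**Step 4: the average log size.** Put $h_k=\log(1+N_k)$. By Lemma 3(iii) and (14),

$$
h_k\le(\phi_k)_++C\log n. \tag{19}
$$

Taking $u=0$ in (17) gives $\mathrm{Av}\{(\phi_k)_+\}\le\omega+\eta$. This proves part (a) and the upper bound on the average in part (b).

Now assume case (b), so that $\eta=o(\omega)$. Markov's inequality gives $\mathrm{Fr}(\phi_k>u_1)=O(\omega/u_1)=o(1)$. Hence, by (18),

$$
\mathrm{Av}\{\phi_kI(\phi_k>2u_1)\}\le2\,\mathrm{Av}\{(\phi_k-u_1)_+\}=o(\omega).
$$

If $\phi_k\le2u_1$, then $\lambda_k>0$ and $\Psi(v_k,\lambda_k)\le2u_1$. Lemma 3(iii) and (15), with $u=\Psi(v_k,\lambda_k)$, then give

$$
h_k\ge\phi_k-8u_1^2/L-2e(v_k)-C\log n.
$$

For the other iterations we use $h_k\ge0$. Averaging and applying (13) and (16) shows that $\mathrm{Av}(h_k)\ge\omega-o(\omega)$.

**Step 5: the fraction of short lists.** For fixed $\theta\in(0,1)$, (13) implies $\mathrm{Av}\{(\phi_k-\theta\omega)_+\}\ge\{1-\theta-o(1)\}\omega$. Comparing with (17) and (18) at $u=\theta\omega$ gives

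$$
\mathrm{Fr}(\phi_k\le\theta\omega)\le\min\{2\theta,(1+2\theta)/3\}+o(1).
$$

By Step 4, the nonnegative difference between the two sides of (19) has average $o(\omega)$. For each fixed $\varepsilon\in(0,1-\theta)$, Markov's inequality therefore gives

$$
\mathrm{Fr}(N_k\le e^{\theta\omega})\le\mathrm{Fr}\{\phi_k\le(\theta+\varepsilon)\omega\}+o(1).
$$

Letting $\varepsilon$ decrease to zero completes the proof. □

### A.5 Proof of Theorem 3

(a) Lemma 3(i) with $I=\{k\}$ gives $H(v_k,\lambda_k)\le2Rn/\alpha_k$. The claim follows from Lemma 1(ii), Lemma 3(iii) and $R\le\sqrt n$.

(b) Suppose $K^{-1}\sum_kN_k<1/(n\alpha)$. Since $N_0=0$, (9) shows that (8) holds. Section A.4 then gives $K^{-1}\sum_k\log(1+N_k)\ge\{1-o(1)\}\omega$, and Jensen's inequality proves the claim.

(c) Lemma 1(iv) gives $\|U(0)\|\ge\sqrt p\,\|v_1\|/(4n)\ge C^{-1}\sqrt{p/n}$. Soft thresholding does not increase absolute values, so

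$$
\|\beta^{(K)}\|_\infty\le\sum_{k\le K}a_k\|g_k\|_\infty\le2\sum_{k\le K}\alpha_k\le CR\sqrt{n/p}\,(1+\log K).
$$

If $\lambda_K>0$, then $N_K\ge R/\|\beta^{(K)}\|_\infty$, which gives the bound. If $\lambda_K=0$, then $d_K=a_Kg_K$ has at least $p/4$ nonzero entries by Lemma 1(iv). In that case $\max(N_{K-1},N_K)\ge p/8$. □
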